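# Solvability and Exact Relaxation of Optimal Control by $H^1$-Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract** Control of an elliptic variational inequality by its obstacle is studied in dimension $n\ge2$, with the $H^1$ norm as control cost and without a constraint that provides compactness. For smooth coefficients it is shown that optimal obstacles exist for all weakly continuous objectives bounded from below if and only if the operator has the form $-\kappa\Delta+d$ and two explicit conditions on $d$ and the source hold. The same criterion governs least squares tracking if the leading coefficient is scalar, the source is bounded, and the domain is convex or $C^{1,1}$. The proofs rest on the exact relaxation of the problem, which is computed for symmetric leading coefficients that are either continuous, or scalar and measurable. Complementarity is replaced by a penalty whose weight is the reciprocal of the geometric mean of the two largest eigenvalues of the leading coefficient.

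**Keywords** Obstacle control, existence, relaxation, compensated compactness, anisotropic Coulomb energy.

## 1 Introduction

We ask when an optimal $H^1$-obstacle exists, and what takes its place when it does not. Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain, and set $V=H_0^1(\Omega)$, $X=H^1(\Omega)$, $H=L^2(\Omega)$. Let $f\in H$ and

$$Av=-\operatorname{div}(a\nabla v)+b\cdot\nabla v+dv .$$

The coefficients are bounded and measurable, the matrix $a$ is symmetric, and $d\ge0$. For some $\omega>0$ we assume $a\ge\omega I$ and $\langle Av,v\rangle\ge\omega|\nabla v|_H^2$ on $V$.

Two control spaces are treated together, $(Y,\tau)=(X,1)$ and $(Y,\tau)=(V,0)$, with

$$((v,w))=\int_\Omega(\nabla v\cdot\nabla w+\tau vw)\,dx,\qquad \|v\|^2=((v,v)),\qquad R=-\Delta+\tau .$$

For $\psi\in U=\{\psi\in Y:\psi\ge0\text{ on }\partial\Omega\}$ the state $y=y(\psi)\in V$ is determined by

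$$y\le\psi,\qquad\langle Ay-f,v-y\rangle\ge0\quad\text{for all }v\in V,\ v\le\psi. \tag{1.1}$$

Testing with $\min(\psi,0)$ shows that bounded sets of obstacles have bounded sets of states. By an *objective* we mean a sequentially weakly continuous functional $g:V\to\mathbb R$ that is bounded from below. For $\alpha>0$ the control problem is

$$(P)\qquad\min\ g(y(\psi))+\frac\alpha2\|\psi\|^2\quad\text{over }\psi\in U .$$

Ito and Kunisch [IK] studied this problem for $g\in C^1(V)$, motivated by the recovery of the reward function of an American option. They proved existence and derived an optimality system under an additional constraint, an upper bound for $f-A\psi$. Their admissible obstacles may have kinks, but the bound still makes the set of states compact. Here it is dropped.

We recall the other related work. Adams, Lenhart and Yong [ALY] solved the tracking problem for $A=-\Delta$, $f=0$, $Y=V$ by showing that the optimal obstacle equals its state. Sources obeying sign conditions are treated in [AL]. In [BL, Gh] compactness comes from an $H^2$ cost.

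That weakly convergent obstacles can create an additional term in the state equation is classical [CC, CM, DL, AP]; see [KLLY] for recent work. The resulting loss of complementarity is studied in [Bu, HW]. These papers do not determine the least $H^1$ cost at which a prescribed limit can be reached. To our knowledge neither this cost nor a necessary and sufficient condition for the solvability of $(P)$ has been published.

To describe the approach we associate with a pair $(y,\psi)$ the force $\lambda=f-Ay$ and the gap $u=\psi-y$. Weak limits of pairs $(y(\psi_k),\psi_k)$ lie in

$$\mathcal C=\{(y,\psi)\in V\times Y:\ \lambda\ge0,\ u\ge0\}.$$

Let $a_1\ge a_2\ge\dots\ge a_n$ be the eigenvalues of $a$. With $e_k=y(\psi_k)-y$ and $\varphi_k=\psi_k-\psi$, a formal passage to the limit in the complementarity condition gives

$$\int u\,d\lambda=\lim\int a\nabla e_k\cdot\nabla(\varphi_k-e_k)\le\frac14\liminf\int a_1|\nabla\varphi_k|^2 .$$

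This suggests that violating complementarity adds $4\int u/a_1\,d\lambda$ to $\|\psi\|^2$. The guess is wrong if $a_1>a_2$. Equality would require oscillations in a single direction, and the sign of the forces excludes them. The correct weight is

$$\kappa=\sqrt{a_1a_2}$$

in every dimension. On $\mathcal C$ we define

$$\Theta(\lambda,u)=\sup\{\langle\lambda,v\rangle:\ v\in V,\ v\le u/\kappa\text{ a.e.}\},\qquad W(y,\psi)=\frac12\|\psi\|^2+2\,\Theta(\lambda,u). \tag{1.2}$$

If $a$ is continuous, then $\Theta(\lambda,u)=\int_\Omega u/\kappa\,d\lambda$, with $u$ quasi-continuous. Indeed, the constraint on $v$ then holds quasi-everywhere, and one may take $v=\theta u$ with $\theta\in C_c^\infty(\Omega)$ increasing to $1/\kappa$. By (1.1), a pair in $\mathcal C$ satisfies $y=y(\psi)$ exactly when $\Theta(\lambda,u)=0$. The relaxed problem is

$$(\bar P)\qquad\min\ g(y)+\alpha W(y,\psi)\quad\text{over }(y,\psi)\in\mathcal C .$$

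**Theorem 1.1** *Assume that $a$ is continuous in $\Omega$, or that $a_1=a_2$ a.e.*

(a) *If $\psi_k\in U$ and $(y(\psi_k),\psi_k)\rightharpoonup(y,\psi)$ in $V\times Y$, then $(y,\psi)\in\mathcal C$ and $\liminf\frac12\|\psi_k\|^2\ge W(y,\psi)$.*

(b) *Every $(y,\psi)\in\mathcal C$ with $W(y,\psi)<\infty$ is the limit of such a sequence with $\frac12\|\psi_k\|^2\to W(y,\psi)$.*

(c) *For every objective, $(\bar P)$ has a solution and $\min(\bar P)=\inf(P)$. The solutions of $(\bar P)$ are the weak cluster points of $(y(\psi_k),\psi_k)$ along minimizing sequences of $(P)$. Problem $(P)$ is solvable if and only if one of them has $\Theta=0$.*

The second alternative in the hypothesis contains the scalar measurable coefficients of [IK]. The solvability criterion consists of a condition on the operator and a condition on the source:

$$\text{(S)}\qquad A=-\kappa\Delta+d\quad\text{and}\quad d\ge\tau\kappa,$$

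$$\text{(F)}\qquad z=A^{-1}f\ \text{ satisfies }\ ((z,v))\ge0\ \text{ for all }0\le v\in Y.$$

For $Y=V$, (F) says that $z$ is superharmonic. For $Y=X$ it says that $f=0$. To see this, note that $((z,e^{x_1}))=0$ and test with $e^{x_1}\pm\varepsilon\phi$, $\phi\in C_c^\infty(\Omega)$.

**Theorem 1.2** *Let $a,b,d\in C^\infty(\bar\Omega)$ and $\alpha>0$. Then $(P)$ has a solution for every objective if and only if* (S) *and* (F) *hold. In this case every solution satisfies $\psi=y(\psi)$.*

Thus the mechanism found in [ALY] is the only one that yields existence for all objectives. When it is absent, existence already fails for tracking functionals.

**Theorem 1.3** *Let $a,b,d\in C^\infty(\bar\Omega)$ with $a/\kappa$ constant, let $f\in L^\infty(\Omega)$, and let $\Omega$ be convex or of class $C^{1,1}$. Suppose that* (S) *or* (F) *fails. Then the following holds for all sufficiently small $\alpha>0$.*

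(a) *There is $y_d\in H$ such that $(P)$ with $g(y)=|y-y_d|_H$ has no solution.*

(b) *If $a_1=a_2$, or if* (F) *fails, there is $y_d\in H$ such that $(P)$ with $g(y)=\frac12|y-y_d|_H^2$ has no solution.*

**Remark 1.1** Under the hypotheses of Theorem 1.3 one case remains undecided for the squared functional, namely $a_1>a_2$ with (F) satisfied. For general measurable matrices $a$ we prove only the upper bound in Theorem 1.1.

Several ideas have earlier sources. The construction in Section 3 adapts the correctors of Cioranescu and Murat [CM]. In the plane, the restriction that a sign condition places on oscillations is the phenomenon behind the theorem of Delort [De]; see also [EM]. Measures concentrated on walls, which are used in Section 5, occur as minimizers of anisotropic Coulomb energies in [MRS]. Standard facts on elliptic equations and obstacle problems are taken from [GT, Gr, T].

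## 2 Energies of nonnegative measures and the lower bound

Let $m$ be a constant symmetric positive definite matrix. We choose orthonormal coordinates $x=(x_1,x')$ in which $m=\operatorname{diag}(m_1,\dots,m_n)$ with $m_1\ge\dots\ge m_n$, and put $\kappa(m)=\sqrt{m_1m_2}$. For $\sigma\in H^{-1}(\mathbb R^n)$ let

$$E_m(\sigma)=\int\frac{|\hat\sigma(\xi)|^2}{1+m\xi\cdot\xi}\,d\xi=\max_{v\in H^1(\mathbb R^n)}\Big(2\langle\sigma,v\rangle-\int(m\nabla v\cdot\nabla v+v^2)\Big). \tag{2.1}$$

We compare $E_m$ with $E_I$ by means of the following difference of two heat kernels:

$$K_t(x)=\frac{e^{-|x'|^2/(4m_2t)}}{(4\pi t)^{n/2}(m_1m_2^{n-1})^{1/2}}\Big(e^{-x_1^2/(4m_1t)}-e^{-x_1^2/(4m_2t)}\Big).$$

It is nonnegative and vanishes for $x_1=0$. Convolution with $K_t$ has the Fourier multiplier

$$e^{-t(m_1\xi_1^2+m_2|\xi'|^2)}-\sqrt{m_2/m_1}\;e^{-tm_2|\xi|^2}. \tag{2.2}$$

Integrating against $e^{-t}dt$ we obtain the operator and the quadratic form

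$$\mathcal K=(1-m_1\partial_1^2-m_2\Delta')^{-1}-\sqrt{m_2/m_1}\,(1-m_2\Delta)^{-1}, \tag{2.3}$$

$$D(\sigma)=\langle\sigma,\mathcal K\sigma\rangle=\int_0^\infty e^{-t}\langle\sigma,K_t*\sigma\rangle\,dt. \tag{2.4}$$

Note that $D=0$ if $m_1=m_2$.

**Lemma 2.1** (a) *For all $\sigma\in H^{-1}(\mathbb R^n)$,*

$$E_I(\sigma)/\kappa(m)\le E_m(\sigma)-D(\sigma)+C|\sigma|_{H^{-2}}^2 .$$

(b) *If $0\le\rho\in H^{-1}(\mathbb R^n)$ has compact support, then $D(\rho)\ge0$. Equality holds if $\rho$ is carried by a hyperplane $x_1=\text{const}$.*

(c) *If $\rho_k\ge0$ are supported in a fixed compact set and $\rho_k\rightharpoonup\rho$ in $H^{-1}(\mathbb R^n)$, then*

$$E_I(\rho_k-\rho)\le\kappa(m)\,E_m(\rho_k-\rho)+o(1).$$

*Proof.* (a) Since $m_i\le m_2$ for $i\ge2$, the symbol of the first operator in (2.3) is at most $(1+m\xi\cdot\xi)^{-1}$. The symbol of the operator subtracted from it is

$$\frac1{\kappa(m)(m_2^{-1}+|\xi|^2)}=\frac1{\kappa(m)(1+|\xi|^2)}+O\big((1+|\xi|^2)^{-2}\big).$$

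(b) This follows from (2.4) and the two properties of $K_t$ noted above.

(c) By Rellich's theorem $\rho_k\to\rho$ in $H^{-2}$. Hence, for each $t$, the nonnegative numbers $\langle\rho_k,K_t*\rho_k\rangle$ converge to $\langle\rho,K_t*\rho\rangle$. Fatou's lemma gives $\liminf D(\rho_k)\ge D(\rho)$. Since

$$D(\rho_k-\rho)=D(\rho_k)-D(\rho)-2\langle\rho_k-\rho,\mathcal K\rho\rangle,$$

we have $\liminf D(\rho_k-\rho)\ge0$, and (a) applies. □

**Theorem 2.2** *Let $a$ be as in Theorem 1.1, let $\psi_k\in U$, and let $(y(\psi_k),\psi_k)\rightharpoonup(y,\psi)$. Then $(y,\psi)\in\mathcal C$ and*

$$4\,\Theta(\lambda,u)\le\liminf|\nabla(\psi_k-\psi)|_H^2 .$$

*Proof.* The set $\mathcal C$ is closed and convex, so it contains the limit. Let $\lambda_k,u_k$ be the forces and gaps of the sequence, and let $e_k=y(\psi_k)-y$, $\varphi_k=\psi_k-\psi$. As $H$ embeds compactly into $V^*$,

$$u_k-u=\varphi_k-e_k,\qquad\lambda_k-\lambda=\operatorname{div}(a\nabla e_k)+o(1)\ \text{ in }V^*. \tag{2.5}$$

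From (1.1),

$$\langle\lambda_k,w\rangle=0\quad\text{if }w\in V\text{ and }0\le w\le Cu_k\text{ for some }C. \tag{2.6}$$

It suffices to estimate $\langle\lambda,v\rangle$ for bounded $v\in V$ with compact support and $0\le v\le u/\kappa$. Indeed, a general $v$ in (1.2) can be replaced by $\min(v,\phi_j)^+$, where $\phi_j\in C_c^\infty(\Omega)$ and $\phi_j\to v$.

(i) *Let $a$ be continuous.* Take $0\le\zeta\in C_c^\infty(\Omega)$ and a constant matrix $m$ with $a\le m$ on $\operatorname{supp}\zeta$. Set

$$\sigma_k=\zeta\lambda_k-\zeta\lambda,\qquad T_k=\int a\nabla(\zeta e_k)\cdot\nabla(\zeta e_k).$$

By (2.5), $\sigma_k=\operatorname{div}(a\nabla(\zeta e_k))+o(1)$ in $H^{-1}(\mathbb R^n)$. Hence $\langle\sigma_k,\zeta e_k\rangle=-T_k+o(1)$. From (2.1) and $a\le m$ we also get $E_m(\sigma_k)\le T_k+o(1)$.

Now use (2.6) with $w=\zeta^2u_k$, then Young's inequality, then Lemma 2.1 (c):

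$$\begin{aligned}\langle\lambda,\zeta^2u\rangle&=-\langle\sigma_k,\zeta\varphi_k\rangle-T_k+o(1)\\&\le\frac{\kappa(m)}4|\zeta\varphi_k|_{H^1}^2+\frac{E_I(\sigma_k)}{\kappa(m)}-T_k+o(1)\\&\le\frac{\kappa(m)}4\int\zeta^2|\nabla\varphi_k|^2+o(1).\end{aligned} \tag{2.7}$$

Given $\varepsilon>0$, choose finitely many such pairs $\zeta_i,m^i$ with $a\le m^i\le(1+\varepsilon)a$ on $\operatorname{supp}\zeta_i$, and with $\sum\zeta_i^2\le1$, equality holding on $\operatorname{supp}v$. Then $v\le(1+\varepsilon)\sum\zeta_i^2u/\kappa(m^i)$. Summing (2.7) gives

$$4\langle\lambda,v\rangle\le(1+\varepsilon)\liminf|\nabla\varphi_k|_H^2 .$$

(ii) *Let $a_1=a_2$ a.e.* For $\delta>0$ put

$$\theta=\frac v{u+\delta},\qquad r_k=\frac{\min(u_k,u)}{u+\delta},\qquad r=\frac u{u+\delta}.$$

Then $\theta a\le I$ and

$$\nabla\big(v(r_k-r)\big)=\theta\,1_{\{u_k<u\}}\nabla(u_k-u)+(r_k-r)(\nabla v-\theta\nabla u).$$

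The last term tends to zero in $L^2$ by dominated convergence, and $vr_k\rightharpoonup vr$ in $V$. From (2.6) with $w=vr_k$ and from (2.5),

$$\langle\lambda,vr\rangle=\int_{\{u_k<u\}}\theta\,a\nabla e_k\cdot\nabla(\varphi_k-e_k)+o(1)\le\frac14|\nabla\varphi_k|_H^2+o(1).$$

Finally $0\le v-vr\le\delta/\omega$, and $v-vr$ vanishes outside a fixed compact set. Hence $\langle\lambda,vr\rangle\to\langle\lambda,v\rangle$ as $\delta\to0$. □

## 3 Proof of Theorem 1.1

The lower bound is attained by cutting thin grooves into the obstacle. They lie along pieces of affine subspaces of codimension two, orthogonal to the two leading eigenvectors of $a$. Across a groove, the profile that is optimal for $a$ and the profile that is optimal for the cost are both logarithmic, and therefore uniformly close. The next lemma uses only the standing assumptions on $a$.

**Lemma 3.1** *Let $0\le c\in C_c(\Omega)$. There are Lipschitz functions $w_k,w_k':\Omega\to[0,1]$ supported in a fixed compact set, and measures $0\le\gamma_k\in V^*$ carried by $\{w_k=1\}$, such that $w_k\rightharpoonup0$ and $w_k'\rightharpoonup0$ in $V$,*

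$$|w_k-w_k'|_{L^\infty}\to0,\qquad\operatorname{div}(a\nabla w_k)+\gamma_k\to c\ \text{ in }V^*,$$

*and $|\nabla w_k'|^2\to c/\kappa$ weakly star as measures.*

*Proof.* Take a grid of cubes $Q$ of side $\varepsilon=\varepsilon_k\to0$. Keep those cubes for which the value $c_Q$ of $c$ at the center is positive. Let $m$ be the mean of $a$ over $Q$, and $\kappa_Q=\kappa(m)$.

Use orthonormal coordinates $(\xi,\xi'')\in\mathbb R^2\times\mathbb R^{n-2}$ at the center of $Q$ that diagonalize $m$, with $\xi$ corresponding to $m_1,m_2$. With $h=\delta\varepsilon$ put

$$r=\sqrt{\kappa_Q}\,\big(\xi_1^2/m_1+\xi_2^2/m_2\big)^{1/2},\qquad t=(|\xi''|-h)^+ .$$

Let $\beta$ be the measure of $\{|\xi''|<h\}$ in $\mathbb R^{n-2}$. For $n=2$ read $t=0$ and $\beta=1$. Define $\vartheta$ by $2\pi\kappa_Q\beta\vartheta=c_Q\varepsilon^n$, so that $\vartheta\le C\varepsilon^2$.

Let $\Phi(s)=\log\frac1s-\frac12(1-s^2)$ for $s<1$, and $\Phi(s)=0$ for $s\ge1$. Set

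$$w_Q=\min\Big(1,\vartheta\,\Phi\big(\max(r,t)/h\big)\Big),\qquad w_Q'=\min\Big(1,\vartheta\,\Phi\big(\max(|\xi|,t)/h\big)\Big).$$

We fix $\delta>0$, depending only on the ellipticity bounds, so that both functions are supported inside $Q$. Their integrals are $O(\varepsilon^{n+2})$. Since $|\Phi'(s)|\le1/s$ and $r$ is comparable to $|\xi|$, we have $|w_Q-w_Q'|\le C\vartheta$.

If $\vartheta\Phi(s_0)=1$, then $\log(1/s_0)=1/\vartheta+O(1)$. Therefore

$$\int_{\{|\xi''|<h\}}|\nabla w_Q'|^2=2\pi\beta\vartheta^2\int_{s_0}^1\Phi'(s)^2s\,ds=\frac{c_Q\varepsilon^n}{\kappa_Q}\big(1+O(\varepsilon^2)\big). \tag{3.1}$$

The corresponding integral for $w_Q$ is $O(\varepsilon^n)$. On a slice with $0<t<h$, the $\xi$-integral of either squared gradient is at most $C\vartheta^2(1+\log(h/t))$. Thus the region $|\xi''|>h$ contributes only $O(\varepsilon^{n+2})$.

The field $F_Q=1_{\{|\xi''|<h\}}\,m\nabla w_Q$ has no $\xi''$-components. The area preserving substitution $\xi_i\mapsto\xi_i\sqrt{\kappa_Q/m_i}$ turns $m_1\partial_1^2+m_2\partial_2^2$ into $\kappa_Q\Delta$. Moreover $\Delta\Phi(|\cdot|)=2$ in the punctured unit disc, and $\Phi'(1)=0$. It follows that

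$$\operatorname{div}F_Q+\gamma_Q=\nu_Q:=2\kappa_Q\vartheta h^{-2}\,1_{\{r<h,\ |\xi''|<h\}},$$

where $\gamma_Q\ge0$ is carried by $\{w_Q=1\}$. The functions $\nu_Q$ are uniformly bounded and have integral $c_Q\varepsilon^n$.

We now translate all these objects by a common vector in $(-\varepsilon/2,\varepsilon/2)^n$. Write $m_Q$ for the mean of $a$ over $Q$. The average of $\sum_Q\int|a-m_Q|^2|\nabla w_Q|^2$ over the translations is at most

$$C\sum_Q\int_{2Q}|a-m_Q|^2 .$$

This tends to zero, as one sees by approximating $a$ in $L^2$ by continuous functions. Choose a translation for which the sum does not exceed its average, and let $w_k,w_k',\gamma_k$ be the sums over $Q$ of the translated objects.

Then $a\nabla w_k-\sum F_Q\to0$ in $L^2$. Also $\sum\nu_Q\to c$ weakly in $H$, hence strongly in $V^*$. The last assertion follows from (3.1), because $\sum1_Qc_Q/\kappa_Q\to c/\kappa$ in $L^1$. □

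*Proof of Theorem 1.1.* (a) follows from Theorem 2.2 and $\|\psi_k\|^2=\|\psi\|^2+\|\psi_k-\psi\|^2+o(1)$.

(b) Suppose first that $\lambda\in C_c(\Omega)$, $u\in C^\infty(\bar\Omega)$, and $u>0$ on $\operatorname{supp}\lambda$. Apply Lemma 3.1 with $c=\lambda/u$, and set

$$\hat y_k=y-uw_k,\qquad\hat\psi_k=\psi-2uw_k,\qquad\hat\lambda_k=u\gamma_k,\qquad\psi_k=\psi-2uw_k' .$$

Then $\psi_k\in U$, $\psi_k\rightharpoonup\psi$, and

$$\|\psi_k\|^2\to\|\psi\|^2+4\int u\lambda/\kappa\,dx. \tag{3.2}$$

We claim that $y_k=y(\psi_k)\rightharpoonup y$. The argument is a variant of [IK, Theorem 2.1 (c)]. The lemma gives $A(uw_k)=\hat\lambda_k-\lambda+o(1)$ in $V^*$, that is,

$$A\hat y_k+\hat\lambda_k\to f\quad\text{in }V^*.$$

The gap $\hat\psi_k-\hat y_k=u(1-w_k)$ is nonnegative and vanishes on the support of $\hat\lambda_k$. Further, $|\psi_k-\hat\psi_k|\le\delta_k\chi$ with a fixed $\chi\in C_c^\infty(\Omega)$ and $\delta_k\to0$. Consequently $\hat y_k-\delta_k\chi\le\psi_k$ and $y_k-\delta_k\chi\le\hat\psi_k$. With $\lambda_k=f-Ay_k$ we obtain

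$$\langle\lambda_k,\hat y_k-\delta_k\chi-y_k\rangle\le0,\qquad\langle\hat\lambda_k,y_k-\delta_k\chi-\hat y_k\rangle\le0 .$$

All sequences involved are bounded, so addition yields $\langle A(\hat y_k-y_k),\hat y_k-y_k\rangle\le o(1)$. This proves the claim.

Now let $(y,\psi)\in\mathcal C$ be arbitrary with $\Theta(\lambda,u)<\infty$. Consider the convex functional on $V^*$ that equals $\int u\nu/\kappa\,dx$ for $0\le\nu\in C_c(\Omega)$ and $+\infty$ elsewhere. Its conjugate is the indicator function of $\{v\in V:v\le u/\kappa\}$. By the Fenchel–Moreau theorem its lower semicontinuous envelope is $\Theta(\cdot,u)$. Hence there are $0\le\lambda^j\in C_c(\Omega)$ with

$$\lambda^j\to\lambda\ \text{ in }V^*,\qquad\int u\lambda^j/\kappa\,dx\to\Theta(\lambda,u).$$

Next choose smooth $0\le u^j\in Y$, positive on $\operatorname{supp}\lambda^j$, with $u^j\to u$ in $Y$ and $\int(u^j-u)\lambda^j/\kappa\,dx\to0$. The pairs in $\mathcal C$ determined by $(\lambda^j,u^j)$ converge strongly to $(y,\psi)$. By (3.2), a diagonal sequence converges in $H\times H$ and satisfies $\frac12\|\psi_k\|^2\to W(y,\psi)$. Being bounded, it converges weakly in $V\times Y$.

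(c) By (b), $\inf(P)\le\inf(\bar P)$. Minimizing sequences of $(P)$ are bounded, and by (a) their weak cluster points have relaxed cost at most $\inf(P)$. So these points solve $(\bar P)$ and the two values agree. By (b) every solution of $(\bar P)$ arises in this way. The last assertion holds because $\Theta=0$ is equivalent to $y=y(\psi)$. □

**Remark 3.1** (The problems of Ito and Kunisch.) Let $(P_N)$ be $(P)$ with the constraint $f-A\psi\le N$. Given $\psi\in U$, choose bounded functions $h_j\to f-A\psi$ in $V^*$, and put $v_j=A^{-1}(f-A\psi-h_j)$. Then $\psi+v_j$ is admissible for large $N$, and $v_j\to0$ in $V$. Moreover $y(\psi+v_j)-v_j$ solves (1.1) with source $f-Av_j$, so it converges to $y(\psi)$. Hence $\inf(P_N)\to\inf(P)$. Under the hypotheses of Theorem 1.1, the weak cluster points of solutions of $(P_N)$ as $N\to\infty$ therefore solve $(\bar P)$.

**Corollary 3.2** *Let $a$ be continuous and let the objective $g$ be $C^1$ on $V$. Let $(y,\psi)$ solve $(\bar P)$, as every optimal pair of $(P)$ does. Then there is $p\in V$ such that*

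$$\begin{cases}Ay+\lambda=f,\qquad A^*p+\alpha R\psi+g'(y)=0\ \text{ in }V^*,\\[2pt] p+2\alpha u/\kappa\ge0,\qquad\int(p+2\alpha u/\kappa)\,d\lambda=0,\\[2pt] ((\psi,v))+2\int v/\kappa\,d\lambda\ge0\ \text{ for }0\le v\in Y,\ \text{ with equality for }v=u.\end{cases}$$

*Proof.* Define $p$ by the adjoint equation. In the variables $(\lambda,u)$ the set $\mathcal C$ is a product of two convex cones. Differentiate the cost at $t=0+$ along $(\lambda+t\nu,u)$ with $0\le\nu\in C_c(\Omega)$, and along $((1\pm t)\lambda,u)$. This gives the second line. The paths $(\lambda,u+tv)$ and $(\lambda,(1\pm t)u)$ give the third, which is trivial if the integral is infinite. □

## 4 Proof of Theorem 1.2

From now on the coefficients are smooth, so $\kappa$ is Lipschitz.

*Sufficiency.* We follow the idea of [ALY]. Assume (S) and (F), and let $\psi\in U$, $y=y(\psi)$. The maximum principle gives $y\le z$. If $Y=X$, then $z=0$, and replacing $\psi$ by $\min(\psi,0)\in V$ preserves the state. It also lowers the norm, unless $\psi$ is unchanged. So we may assume $u\in V$. Then $\langle\lambda,u/\kappa\rangle=0$, and

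$$((y,u))=((z,u))+\int(d/\kappa-\tau)(z-y)\,u\,dx\ge0 .$$

Hence $\|\psi\|^2\ge\|y\|^2+\|u\|^2$. Every $y\in V$ with $Ay\le f$ is an obstacle equal to its own state. Thus $(P)$ reduces to minimizing $g(y)+\frac\alpha2\|y\|^2$ over this closed convex set. A minimizer exists, and every optimal obstacle has $u=0$.

*Necessity.* Let $\mathcal M$ be the set of nonnegative $\lambda\in V^*$ with compact support in $\Omega$. For $\lambda\in\mathcal M$ the measure $\Lambda=\lambda/\kappa$ acts continuously on $Y$, and $\Theta(\lambda,u)=\langle\Lambda,u\rangle$. Put $y_\lambda=A^{-1}(f-\lambda)$. The functional $W(y_\lambda,\cdot)$ has a unique minimizer $\psi_\lambda=y_\lambda+u_\lambda$ with $u_\lambda\ge0$, characterized by

$$((\psi_\lambda,v-u_\lambda))+2\langle\Lambda,v-u_\lambda\rangle\ge0\quad\text{for all }0\le v\in Y. \tag{4.1}$$

It depends continuously on $\lambda\in V^*$ as long as the supports stay in a fixed compact set.

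We call $\lambda$ *detached* if $\langle\Lambda,u_\lambda\rangle>0$. In that case every $\psi\in U$ with $y(\psi)=y_\lambda$ differs from $\psi_\lambda$, so that $\frac12\|\psi\|^2>W(y_\lambda,\psi_\lambda)$. By Theorem 1.1 (c), problem $(P)$ therefore has no solution if $\lambda$ is detached and

$$g(y(\psi))+\frac\alpha2\|\psi\|^2>g(y_\lambda)+\alpha W(y_\lambda,\psi_\lambda)\quad\text{whenever }y(\psi)\ne y_\lambda. \tag{4.2}$$

**Lemma 4.1** *Let $x_0\in\Omega$, and let $\phi$ be smooth with $\phi(x_0)>0$ and $A\phi(x_0)>0$. Then $\phi$ agrees near $x_0$ with some $w\in V$ such that $Aw\in\mathcal M$.*

*Proof.* Choose a ball $B$ about $x_0$ with $\bar B\subset\Omega$, such that $0<\phi<M$ and $A\phi>0$ on $\bar B$. Let $s_\delta$ solve the variational inequality for $A$, with zero source, over $\{v\in V:v\ge M\text{ on }B_\delta(x_0)\}$. Then $As_\delta\ge0$ is supported in $\bar B_\delta(x_0)$.

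Points have zero capacity for $n\ge2$, so $s_\delta\to0$ in $V$ as $\delta\to0$. By interior estimates the convergence is uniform near $\partial B$. For small $\delta$ put $w=\min(\phi,s_\delta)$ in $B$ and $w=s_\delta$ elsewhere. The minimum of two supersolutions is a supersolution, so $w$ has the required properties. □

**Lemma 4.2** *If* (S) *or* (F) *fails, there is a detached $\lambda\in C_c^\infty(\Omega)$.*

*Proof.* By mollification it suffices to find a detached $\lambda\in\mathcal M$. Suppose there is none. For $\lambda\in\mathcal M$, $0\le\chi\in C_c^\infty(\Omega)$ and $\varepsilon>0$ we then have $\chi u_{\lambda+\varepsilon\chi}=0$. Letting $\varepsilon\to0$ shows that $u_\lambda=0$. Thus

$$((y_\lambda,v))+2\langle\lambda/\kappa,v\rangle\ge0\quad\text{for all }\lambda\in\mathcal M,\ 0\le v\in Y.$$

The choice $\lambda=0$ gives (F). Replacing $\lambda$ by $t\lambda$ and letting $t\to\infty$ gives $Rw\le2Aw/\kappa$ for all $w\in V$ with $Aw\in\mathcal M$. By Lemma 4.1 and approximation, every quadratic polynomial $\phi$ with $\phi(x_0)\ge0$ and $A\phi(x_0)=0$ satisfies

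$$R\phi(x_0)\le0. \tag{4.3}$$

Apply this to $\pm\phi$ with $\phi(x_0)=0$. On these polynomials the functional $\Delta\phi(x_0)$ vanishes on the kernel of the functional $A\phi(x_0)$, so the two are proportional. As $x_0$ is arbitrary, $A=-\kappa\Delta+d$. Now (4.3) with $\phi(x_0)=1$ gives $\tau\le d/\kappa$. Hence (S) holds as well, a contradiction. □

To finish the proof, take a detached $\lambda$ and put

$$\varrho(r)=\sup\Big\{\big(W(y_\lambda,\psi_\lambda)-\tfrac12\|\psi\|^2\big)^+:\ \psi\in U,\ |y(\psi)-y_\lambda|_H\le r\Big\}.$$

This function is bounded and nondecreasing. Theorem 1.1 (a) and the minimality of $\psi_\lambda$ imply $\varrho(r)\to0$ as $r\to0$. Choose a continuous $\tilde\varrho$ with $\tilde\varrho(0)=0$ and $\tilde\varrho>\varrho$ on $(0,\infty)$. Then $g(y)=\alpha\tilde\varrho(|y-y_\lambda|_H)$ is an objective that satisfies (4.2). □

## 5 Proof of Theorem 1.3

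The functional $W$ need not be convex, so global optimality has to be verified by a direct estimate. Rotate coordinates so that $a/\kappa=m$ is diagonal as in Section 2. Then $\kappa$ is smooth, $\kappa(m)=1$, and $L=\kappa^{-1}A$ has the constant principal part $L_0=-\sum m_i\partial_i^2$.

Fix $\bar\lambda\in\mathcal M$. Write $\bar\Lambda,\bar y,\bar u,\bar\psi$ for the associated objects of Section 4, and $\bar W=W(\bar y,\bar\psi)$. Let $\zeta\in C_c^\infty(\Omega)$ satisfy $0\le\zeta\le1$ and $\zeta=1$ near $\operatorname{supp}\bar\lambda$. For $(y,\psi)\in\mathcal C$ put

$$e=y-\bar y,\qquad\sigma=-\zeta Le=\zeta\lambda/\kappa-\bar\Lambda .$$

Then

$$\sigma+\bar\Lambda\ge0,\qquad|\sigma|_{H^{-2}}\le C|e|_H. \tag{5.1}$$

**Lemma 5.1** *With $\ell=R\bar\psi-2L^*(\zeta\bar u)\in V^*$ we have*

$$W(y,\psi)-\bar W\ge\langle\ell,e\rangle+2D(\sigma)-C|e|_H^2\quad\text{for all }(y,\psi)\in\mathcal C .$$

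*Proof.* Let $\varphi=\psi-\bar\psi$. By (1.2), $\Theta(\lambda,u)\ge\langle\bar\Lambda+\sigma,\bar u+\varphi-e\rangle$. Expanding, and using (4.1) with $v=u$, we find

$$\begin{aligned}W(y,\psi)-\bar W&\ge((\bar\psi,e))+2\langle\sigma,\bar u\rangle-2\langle\sigma,e\rangle+\tfrac12\|\varphi\|^2+2\langle\sigma,\varphi\rangle\\&\ge\langle\ell,e\rangle-2\langle\sigma,e\rangle-2\|\sigma\|_{Y^*}^2.\end{aligned} \tag{5.2}$$

We estimate the last term. Throughout we use that $\int\chi v\,\partial_iv=O(|v|_H^2)$ for fixed $\chi\in C_c^\infty(\Omega)$.

Let $v\in Y$ be the Riesz representative of $\sigma$, and $v_\phi$ that of $\phi\in H$. Interior $H^2$ regularity gives

$$(v,\phi)_H=\langle\sigma,v_\phi\rangle=-(e,L^*(\zeta v_\phi))_H\le C|e|_H|\phi|_H,$$

so $|v|_H\le C|e|_H$. Take $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $\operatorname{supp}\zeta$. Then $|\chi v|_{H^1}^2\le\|v\|^2+C|v|_H^2$. By (2.1), Lemma 2.1 (a) and (5.1),

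$$\|\sigma\|_{Y^*}^2=2\langle\sigma,\chi v\rangle-\|v\|^2\le E_I(\sigma)+C|e|_H^2\le E_m(\sigma)-D(\sigma)+C|e|_H^2. \tag{5.3}$$

Finally $\sigma=-(1+L_0)(\zeta e)+Be$, where $B$ is a first order operator with coefficients in $C_c^\infty(\Omega)$. Hence

$$E_m(\sigma)=\langle(1+L_0)(\zeta e),\zeta e\rangle-2(Be,\zeta e)_H+E_m(Be)=\int\zeta^2m\nabla e\cdot\nabla e+O(|e|_H^2).$$

On the other hand,

$$-\langle\sigma,e\rangle=\int\zeta\,m\nabla e\cdot\nabla e+O(|e|_H^2).$$

Since $\zeta^2\le\zeta$, the claim follows from (5.2) and (5.3). □

Two regularity facts are needed. First, by the assumption on $\Omega$, every $v\in V$ with $Lv\in H$ belongs to $H^2(\Omega)$; see [Gr].

Second, by (4.1) the distribution $\eta=R\bar\psi+2\bar\Lambda$ is nonnegative. It vanishes on open sets where $\bar u$ has a positive lower bound. On open sets where $R\bar y+2\bar\Lambda$ is square integrable, the Lewy–Stampacchia inequality

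$$0\le\eta\le(R\bar y+2\bar\Lambda)^+ \tag{5.4}$$

holds. To obtain it, note that $\langle\eta,\phi\rangle=\langle\eta,\phi(1-\bar u/\delta)^+\rangle$ for test functions $\phi\ge0$, and let $\delta\to0$.

*Proof of (a).* Let $\bar\lambda\in C_c^\infty(\Omega)$ be detached. Then $\bar y\in H^2(\Omega)$, and (5.4) gives $R\bar\psi\in H$ and $\bar u\in H^2_{loc}$. Thus $\ell\in H$.

We split the integral (2.4) at $T=|e|_H$, which we may assume positive. For $t<T$ we use $K_t\ge0$ and (5.1):

$$\langle\sigma,K_t*\sigma\rangle\ge-2\langle\sigma,K_t*\bar\Lambda\rangle-\langle\bar\Lambda,K_t*\bar\Lambda\rangle\ge-C(1+|e|_H).$$

For $t>T$ we use that the modulus of (2.2) is at most $e^{-tm_2|\xi|^2}$, and

$$\int_T^\infty e^{-t(1+m_2|\xi|^2)}\,dt\le\frac1{T(1+m_2|\xi|^2)^2}.$$

Together these give $D(\sigma)\ge-C(|e|_H+|e|_H^2)$. Lemma 5.1 now yields $W(y,\psi)-\bar W\ge-C_0|e|_H$ for $|e|_H\le1$. Since $W\ge0$, the same holds on all of $\mathcal C$ after enlarging $C_0$. So (4.2) is satisfied for $y_d=\bar y$ and $\alpha<1/C_0$.

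*Proof of (b).* It suffices to find a detached $\bar\lambda$ and $q\in H$ with

$$W(y,\psi)-\bar W\ge(q,e)_H-C_0|e|_H^2\quad\text{on }\mathcal C. \tag{5.5}$$

Indeed, for $y_d=\bar y+\alpha q$ the relaxed cost then exceeds its value at $(\bar y,\bar\psi)$ by at least $(\frac12-\alpha C_0)|e|_H^2$. Hence (4.2) holds for small $\alpha$.

If $a_1=a_2$, then $D=0$, and the force used in (a) satisfies (5.5) with $q=\ell$.

Now suppose that (F) fails. We shall place the force on a hyperplane orthogonal to the leading eigenvector. The gap $u_0$ belonging to $\lambda=0$ is not identically zero, by (4.1). Since $f$ is bounded, $z\in W^{2,p}_{loc}$ for all $p<\infty$, and (5.4) shows that $u_0$ is continuous. After a translation, $u_0\ge c>0$ on a ball $B$ about the origin with $\bar B\subset\Omega$. Let $B'$ be the concentric ball of half the radius.

Choose a nonzero $0\le\rho\in C_c^\infty(\mathbb R^{n-1})$ with $\{0\}\times\operatorname{supp}\rho\subset B'$, and $\chi\in C_c^\infty(B')$ equal to one near this set. For $\varepsilon>0$ put

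$$\bar\Lambda=\varepsilon\rho(x')\,\delta_0(x_1),\qquad s=\frac\varepsilon2|x_1|\,\rho(x')\chi(x),$$

and take $\zeta=1$ on $B$. Up to functions that are $O(\varepsilon)$ in $L^\infty$,

$$\Delta s=\bar\Lambda,\qquad Ls=L^*s=-m_1\bar\Lambda. \tag{5.6}$$

Consequently $\bar y-s/m_1\in H^2(\Omega)$, and $\bar y\to z$ uniformly on $B$ as $\varepsilon\to0$.

Since $R\psi_0=0$ in $B$ and $\eta\ge0$, the function $v=\bar\psi-\psi_0-2s$ satisfies $Rv\ge-C\varepsilon$ in $B$. It also tends to zero in $X$. The local maximum principle [GT, Theorem 8.17] gives $v\ge-o(1)$ uniformly on $B'$. We can therefore fix $\varepsilon$ so that $\bar u\ge c/2$ on $B'$.

Then $\bar\lambda=\kappa\bar\Lambda$ is detached and $\eta=0$ in $B'$. Applying (5.4) outside $\operatorname{supp}\chi$ gives $\eta\in H$.

By (5.1) and Lemma 2.1 (b),

$$0\le D(\sigma+\bar\Lambda)=D(\sigma)+2\langle\sigma,\mathcal K\bar\Lambda\rangle .$$

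Inserting this into Lemma 5.1 gives (5.5) with

$$q=R\bar\psi-2L^*\big(\zeta(\bar u-2\mathcal K\bar\Lambda)\big),$$

provided that $q\in H$. To verify this we compute modulo $H^2_{loc}(\Omega)$. From (5.6), $R\bar\psi=\eta-2\bar\Lambda$, and (2.3) with $m_1m_2=1$,

$$\bar y\equiv\frac s{m_1},\qquad\bar\psi\equiv2s,\qquad\mathcal K\bar\Lambda\equiv\Big(1-\frac1{m_1}\Big)s .$$

Thus $\bar u-2\mathcal K\bar\Lambda\equiv s/m_1$. Modulo $H$, the distribution $q$ equals $-2\bar\Lambda-2L^*s/m_1$, which belongs to $H$ by (5.6). □

## 6 Some examples

**Example 1** Let $A=-\Delta$ and $Y=V$. Then

$$W(y,\psi)=\tfrac12|\nabla(\psi-2y)|_H^2+2(f,\psi-y)_H .$$

Let $w\in V$ solve $-\Delta w=1$, and take $f=-2$, $y_d=-3w-4\alpha$, $g(y)=\frac12|y-y_d|_H^2$. The relaxed cost is strictly convex, and its derivative vanishes at $(y,\psi)=(-3w,-2w)$. There $\lambda=1$ and $u=w>0$. So $(P)$ has no solution, for any $\Omega$ and any $\alpha>0$.

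**Example 2** The planar computations in [IK] use $A=-\Delta$ on the unit square. For $Y=V$ the criterion reduces to $f\ge0$. This holds in their second example and fails in their third. For $Y=X$ condition (S) fails. Hence, for every bounded source and all small $\alpha$, some least squares target admits no optimal obstacle. We make no claim about the particular targets used there.

**Example 3** Let $A=-\operatorname{div}(a\nabla\cdot)$ with constant $a$, and $Y=V$. The quadratic part of $W$ in the direction $(e,\varphi)$ is

$$\frac12|\nabla\varphi|_H^2-\frac2\kappa\int a\nabla e\cdot\nabla(\varphi-e).$$

It is nonnegative if $a_1=a_2$. If $a_1>a_2$, it is negative for $\varphi=2e$ when $e\in C_c^\infty(\Omega)$ oscillates rapidly along the leading eigenvector, and $\mathcal C$ contains segments with this direction. So $W$ is convex on $\mathcal C$ exactly when $a_1=a_2$.

If $a$ is not scalar, a sign condition on the source no longer ensures existence. Apply Lemma 4.1 to a polynomial with $\phi(x_0)>0$, $A\phi(x_0)>0$ and $\Delta\phi(x_0)>0$, and mollify $Aw$. This produces $0\le f\in C_c^\infty(\Omega)$ that violates (F). Theorem 1.3 (b) then applies on convex or $C^{1,1}$ domains.

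**Example 4** Consider one implicit time step of the Black–Scholes model for an American option on $n\ge2$ assets. We use logarithmic prices on a box, with homogeneous boundary values. For a constant positive definite covariance matrix $\Sigma$ and an interest rate $r\ge0$,

$$A=-\frac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_j-\sum_i\Big(r-\frac12\Sigma_{ii}\Big)\partial_i+r+\frac1{\Delta t},\qquad f=-\frac{\hat v}{\Delta t}.$$

Here $-y$ is the option value, $-\psi$ is the reward, and $\hat v$ is the value at the preceding step. If $\hat v\ge0$ is bounded and not zero, then $z\le0$ and $z\ne0$, so (F) fails for both control spaces.

By Theorem 1.3 (b), for every such $\Sigma$ and all small $\alpha$ there are data for which least squares calibration has no optimal reward. The relaxed calibration problem always has a solution. Its weight is given by $\kappa=\frac12s_1s_2$, where $s_1^2$ and $s_2^2$ are the two largest eigenvalues of $\Sigma$.
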